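\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\DeclareMathOperator{\range}{range}

\title{A Corrected Subspace Minimization Barzilai-Borwein Method for Multiobjective Optimization: Quadratic Convergence and Optimal Complexity under an Error Bound}
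\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace minimization Barzilai-Borwein method for multiobjective optimization (SMBBMO) of Chen, Tang and Yang converges $Q$-linearly under an error bound of Polyak-\L{}ojasiewicz type. We show that the same error bound supports a quadratic rate when the Hessians are locally Lipschitz. To this end we add to SMBBMO an occasional correction, computed in a subspace of dimension at most $2m$, where $m$ is the number of objectives. The resulting method uses only values and gradients, stores $O(mn)$ numbers in $n$ variables, decreases every objective at every iteration, and keeps the guarantees of SMBBMO. If the corrections are $N$ iterations apart, the iterates converge $N$-step $Q$-quadratically. No convexity, second-order sufficient condition, rank condition or strict complementarity is needed. A variant that stores difference matrices reaches accuracy $\eta$ with $O((n/\ln n)\ln\ln(1/\eta))$ first-order oracle calls as $\eta\to0$, and we prove a matching lower bound for deterministic methods. With Lipschitz gradients alone, no deterministic method can guarantee superlinear convergence.

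\medskip
\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Subspace method $\cdot$ Error bound $\cdot$ Quadratic convergence $\cdot$ Oracle complexity

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C30 $\cdot$ 90C60
\end{abstract}

\section{Introduction}
We consider the multiobjective optimization problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n}F(x),
\end{equation}
with $F:\R^n\to\R^m$ continuously differentiable. The objectives rarely share a minimizer, so solutions are understood in the Pareto sense. Descent methods, such as that of Fliege and Svaiter \cite{FS}, search for these solutions by steps that improve all objectives at once.

For large $n$, methods that store only a few vectors are of particular interest. Examples are nonlinear conjugate gradient methods \cite{LP} and the Barzilai-Borwein descent method \cite{CTY23}. Building on \cite{YS,LLLS}, Chen, Tang and Yang \cite{CTY} introduced SMBBMO, which minimizes a quadratic model over the plane spanned by the Barzilai-Borwein direction and the previous step. They proved that its accumulation points are Pareto critical. They also proved that a merit function $u_0$ decreases $Q$-linearly if the gradients are Lipschitz and $u_0$ satisfies an error bound \cite[Theorems 4.1 and 4.2]{CTY}. Later subspace methods have guarantees of the same kind. He and Liu \cite{HL} prove global convergence, and Chen and Yang \cite{CY} prove linear convergence under an error bound for composite problems. Nesterov's acceleration improves the linear factor for strongly convex objectives \cite{CTY24}.

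Superlinear rates are known under other hypotheses. The results for Newton's method \cite{FGS}, a BFGS-type method \cite{PS} and cubic regularization \cite{GGM} require every objective to be strongly convex near the limit. The superlinear result in \cite{CY} concerns a full-space method, and assumes a positive definite aggregated Hessian, unit stepsizes and a Dennis-Mor\'e condition. Fischer and Shukla \cite{FiS} obtain a quadratic rate for a Levenberg-Marquardt method from an error bound for the optimality system. Such a bound does not follow from the error bound of \cite{CTY}; see Remark \ref{rem:ex}.

For $m=1$, the error bound of \cite{CTY} is the Polyak-\L{}ojasiewicz inequality. It is known to give quadratic convergence of cubic regularization \cite{YZS,RB1} and superlinear convergence of trust regions with truncated conjugate gradients \cite{RB2}. Several objectives bring new difficulties. The multipliers at the limit may be nonunique or have zero entries, the Jacobian may lose rank, and the weighted Hessians may be singular or indefinite. Moreover, a good step for a weighted sum may increase one of the objectives.

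We address these difficulties with a corrected method, called CSMBBMO, which has three ingredients.

$\bullet$ \emph{Subspace.} We identify the objectives that can carry a positive multiplier, and linearize the optimality condition for all multipliers simultaneously. Conjugate gradient recurrences on gradient differences then produce a subspace of dimension at most $2m$. The identification and the use of an overdetermined system are inspired by work of Wright \cite{W} and of Izmailov and Solodov \cite{IS} on degenerate nonlinear programs.

$\bullet$ \emph{Approximate model.} Two small convex problems select a point in this subspace. The first controls the remaining objectives. The second restores descent in all objectives, in the manner of a second-order correction \cite{Fl}.

$\bullet$ \emph{Acceptance.} As in \cite{CD}, a fast local step is backed by a linearly convergent method. Our acceptance rule is arranged so that a rejection implies the very estimate that guarantees acceptance. Hence only finitely many corrections are rejected.

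CSMBBMO retains both theorems of \cite{CTY}. Under the same error bound and locally Lipschitz Hessians, and for any prescribed spacing $N\ge1$ of the corrections, it also satisfies
\[
\nm{x^{k+N}-x^*}\le C\nm{x^k-x^*}^2,\qquad u_0(x^{k+N})\le C\,u_0(x^k)^2
\]
for all large $k$ (Theorem \ref{thm:main}). For the first estimate a local error bound suffices. The choice $N=1$ gives $Q$-quadratic convergence, while $N=2m(n+1)$ costs on average at most one extra evaluation of each gradient per iteration. To our knowledge, no quadratic rate for \eqref{MOP} has been published under this error bound alone, even for methods that use exact Hessians. We further show that the asymptotic first-order complexity of this problem class is of order $(n/\ln n)\ln\ln(1/\eta)$ for every $m$ (Theorems \ref{thm:upper} and \ref{thm:lower}).

Section \ref{sec2} fixes notation and recalls the SMBBMO step. Section \ref{sec3} constructs the correction and states the method. Section \ref{sec4} contains the convergence analysis, Section \ref{sec5} the lower bounds, and Section \ref{sec6} some concluding remarks.

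\section{Preliminaries}\label{sec2}
Vectors carry the Euclidean norm. We write $JF(x)\in\R^{m\times n}$ for the Jacobian, $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $G^+$ for the pseudoinverse of $G$. The relations $\preceq$ and $\prec$ between vectors are componentwise. Put
\[
\e(x):=\min_{\lambda\in\Delta_m}\nm{JF(x)^T\lambda},\qquad
u_0(x):=\sup_{y\in\R^n}\min_{i\in[m]}\{F_i(x)-F_i(y)\}.
\]
Then $|\e(x)-\e(y)|\le\max_i\nm{\nabla F_i(x)-\nabla F_i(y)}$, and $F(x)\preceq F(y)$ implies $u_0(x)\le u_0(y)$.

\begin{definition}
A point $x^*$ is a \emph{weakly Pareto solution} if no $x$ satisfies $F(x)\prec F(x^*)$, that is, if $u_0(x^*)=0$. It is \emph{Pareto critical} if $\e(x^*)=0$. A \emph{multiplier} at $x^*$ is a vector $\lambda\in\Delta_m$ with $JF(x^*)^T\lambda=0$.
\end{definition}

\begin{definition}
$F$ satisfies the \emph{global error bound} if, for some $\kappa>0$,
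\begin{equation}\label{EB}
u_0(x)\le\kappa\,\e(x)^2\qquad\text{for all }x\in\R^n.
\end{equation}
It satisfies the \emph{local error bound at $x^*$} if, for some $\kappa>0$,
\begin{equation}\label{LEB}
\varphi(x):=\min_{i\in[m]}\{F_i(x)-F_i(x^*)\}\le\kappa\,\e(x)^2\qquad\text{for all $x$ near }x^*.
\end{equation}
\end{definition}

Up to the value of $\kappa$, condition \eqref{EB} is \cite[Definition 4.1]{CTY}, and also the multiobjective Polyak-\L{}ojasiewicz inequality of \cite{TFY}. It implies \eqref{LEB} at every $x^*$, since $\varphi\le u_0$. A related local condition is used in \cite{WWL} to prove linear convergence.

\begin{remark}\label{rem:ex}
(i) Let $F$ be $C^2$ near a Pareto critical point $x^*$. Suppose $\sum_i\lambda_i\dual{d,\nabla^2F_i(x^*)d}>0$ for every multiplier $\lambda$ and every $d\ne0$ with $JF(x^*)d\preceq0$. Then \eqref{LEB} holds. Otherwise there are $x_l\to x^*$ with $\varphi(x_l)>l\,\e(x_l)^2$. Put $t_l=\nm{x^*-x_l}$. Along a subsequence, $(x^*-x_l)/t_l$ tends to such a $d$, and the weights attaining $\e(x_l)$ tend to a multiplier. Taylor's formula for the weighted sum gives $\varphi(x_l)\le\e(x_l)t_l-ct_l^2\le\e(x_l)^2/(4c)$ with $c>0$, a contradiction. In particular, \eqref{LEB} covers locally strongly convex objectives.

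(ii) Let $F_i=f_i\circ\Phi$, where each $f_i$ is $\mu$-strongly convex on $\R^p$, $p<n$, and $\nm{J\Phi(x)^Ty}\ge c\nm y$ for all $x,y$. Then \eqref{EB} holds with $\kappa=1/(2\mu c^2)$. These objectives are in general nonconvex, and no solution is isolated. If the $f_i$ share a minimizer, then $JF$ vanishes at the solutions.

(iii) For $F(x)=\frac12(x_1^2,x_2^2)$ we have $u_0(x)=\frac12\min\{x_1^2,x_2^2\}\le\e(x)^2$. At $x=(t,0)$ and $\lambda=(t,1-t)$, the system $JF(x)^T\lambda=0$, $\lambda\in\Delta_2$, has residual $t^2$, while the distance to its solution set is at least $t$. So \eqref{EB} gives no Lipschitzian error bound for this system.
\end{remark}

We now recall the step of \cite{CTY}. Fix $0<\alpha_{\min}\le\alpha_{\max}$, $0<c_1\le1\le c_2$ and $0<\sigma_1<\sigma_2<1$. Write $\cD_\alpha(x,d):=\max_i\dual{\nabla F_i(x),d}/\alpha_i$. Given a noncritical $x$, a previous step $s\ne0$ and scalings $\alpha,\bar\alpha\in[\alpha_{\min},\alpha_{\max}]^m$, let $v$ minimize $\cD_\alpha(x,v)+\frac12\nm v^2$. The search direction is $d=\mu v+\nu s$, where $(\mu,\nu)$ solves
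\begin{equation}\label{sub}
\min_{\mu,\nu}\ \cD_{\bar\alpha}(x,\mu v+\nu s)+\tfrac12(\mu,\nu)H(\mu,\nu)^T.
\end{equation}
Here $H$ is a symmetric $2\times2$ matrix such that the eigenvalues of $D^{-1}HD^{-1}$ lie in $[c_1,c_2]$, where $D=\operatorname{diag}(\nm v,\nm s)$. The analysis in \cite{CTY} rests on this condition, and we enforce it by clipping the two eigenvalues. In the first iteration, $d=v$ and $\bar\alpha=\alpha$. An \emph{SMBBMO step} goes from $x$ to $x'=x+td$, where $t>0$ satisfies the Wolfe conditions
\begin{align}
(F_i(x+td)-F_i(x))/\bar\alpha_i&\le\sigma_1t\,\cD_{\bar\alpha}(x,d),\quad i\in[m],\label{w1}\\
\cD_{\bar\alpha}(x+td,d)&\ge\sigma_2\cD_{\bar\alpha}(x,d).\label{w2}
\end{align}
In \cite{CTY}, $\alpha$, $\bar\alpha$ and $H$ come from Barzilai-Borwein formulas and one additional Jacobian evaluation. We use only the stated bounds. The next lemma is essentially contained in \cite{CTY}. Put
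\[
c_3:=\frac{\alpha_{\min}^2}{c_2\alpha_{\max}^4},\qquad
\beta_1:=\sigma_1\alpha_{\min}\sqrt{c_1c_3/2},\qquad
\beta_2:=(1-\sigma_2)\alpha_{\min}\sqrt{c_1c_3/2}.
\]

\begin{lemma}\label{lem:step}
Let $\e(x)>0$ and $u_0(x)<\infty$. Then
\begin{equation}\label{desc}
-\cD_{\bar\alpha}(x,d)\ge\max\{\tfrac{c_1}2\nm d^2,\ c_3\e(x)^2\}.
\end{equation}
An SMBBMO step exists, and every such step satisfies
\begin{align}
F_i(x)-F_i(x')&\ge\beta_1\e(x)\nm{x'-x},\quad i\in[m],\label{P1}\\
\max_i\nm{\nabla F_i(x')-\nabla F_i(x)}&\ge\beta_2\e(x).\label{P2}
\end{align}
\end{lemma}
\begin{proof}
Write $\cD=\cD_{\bar\alpha}(x,d)$. By duality, $-v$ is the element of least norm in the convex hull of the vectors $\nabla F_i(x)/\alpha_i$. Hence $\cD_\alpha(x,v)=-\nm v^2$ and $\nm v\ge\e(x)/\alpha_{\max}$. This gives \eqref{desc} in the first iteration.

In later iterations, optimality along the ray through the solution of \eqref{sub} shows that the optimal value is $\cD/2$ and that
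\[
-\cD=(\mu,\nu)H(\mu,\nu)^T\ge c_1(\mu^2\nm v^2+\nu^2\nm s^2)\ge\tfrac{c_1}2\nm d^2.
\]
The point $(\alpha_{\min}/(c_2\alpha_{\max}),0)$ has value at most $-\alpha_{\min}^2\nm v^2/(2c_2\alpha_{\max}^2)$ in \eqref{sub}. This proves \eqref{desc}.

Condition \eqref{w1} holds for small $t$. It fails for large $t$, because $u_0(x)<\infty$. At the infimum of the stepsizes at which it fails, \eqref{w1} holds and some $F_i/\bar\alpha_i$ has slope at least $\sigma_1\cD$ along $d$. So \eqref{w2} holds there too.

By \eqref{desc}, $-\cD\ge\sqrt{c_1c_3/2}\,\e(x)\nm d$. With \eqref{w1} this gives \eqref{P1}. It also gives \eqref{P2}, since \eqref{w2} implies $-(1-\sigma_2)\cD\le\max_i\nm{\nabla F_i(x')-\nabla F_i(x)}\nm d/\alpha_{\min}$.
\end{proof}

\section{Corrected subspace minimization Barzilai-Borwein method}\label{sec3}
Fix a \emph{modulus} $\omega$, that is, a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(t)\ge t$ on $[0,1]$, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The main case is $\omega(t)=t$. The local analysis uses the following assumption at a point $x^*$.

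\begin{assumption}\label{ass}
$F$ is $C^2$ near $x^*$, and there is a constant $L'$ with $\nm{\nabla^2F_i(x)-\nabla^2F_i(x^*)}\le L'\omega(\nm{x-x^*})$ for all $i\in[m]$ and all $x$ near $x^*$.
\end{assumption}

The correction takes as input a noncritical point $x$, a number $\delta>0$, and maps $B_i:\R^n\to\R^n$. These maps need not be linear; they are meant to reproduce Hessian-vector products with accuracy of order $\delta$. We write $\e=\e(x)$, $J=JF(x)$ and $g_i=\nabla F_i(x)$.

\subsection{Selection of subspace}
We first select the objectives that appear to carry a positive multiplier:
\begin{equation}\label{index}
\cI:=\{i:\pi_i\le\e\},\qquad
\pi_i:=\min\{\nm{J^T\lambda}^2+\e^2\nm\lambda^2:\ \lambda\succeq0,\ \lambda_i=1\}.
\end{equation}
If $\cI=\emptyset$, the correction fails. Otherwise let $E$ be the diagonal matrix with $E_{ii}=1$ for $i\in\cI$ and $E_{ii}=0$ for $i\notin\cI$. Let $G$ be obtained from $EJ$ by setting to zero all singular values not exceeding $\sqrt\e$. Define the orthogonal projectors
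\begin{equation}\label{proj}
P:=I_n-G^+G,\qquad \Pi:=E-GG^+.
\end{equation}
The range of $\Pi$ estimates the span of all multipliers at a nearby critical point. Let $\mathcal B(u)$ be the $m\times n$ matrix with rows $B_i(u)^T$, and let $e_i$ be the coordinate vectors of $\R^m$. For $u\in\R^n$ and $W\in\R^{m\times n}$, put
\[
\tM(u):=\Pi\,\mathcal B(Pu)P,\qquad
\tN(W):=P\sum_{i\in[m]}B_i(PW^T\Pi e_i).
\]
These maps approximate a linear map and its adjoint, where $\R^{m\times n}$ carries the Frobenius inner product. The following routine approximates the least-norm solution of $\tM(u)=b$.

\begin{algo}[\texttt{least\_norm\_solver} $\cS(b)$]\label{alg1}\leavevmode
\begin{enumerate}
\item Set $W_0=0$, $r_0=p_0=b$ and $\ell_0=0$.
\item For $j=0,\dots,n-1$, compute $h_j=\tM(\tN(p_j))$. If $\dual{p_j,h_j}\le0$, go to step 3. Otherwise set $t_j=\nm{r_j}^2/\dual{p_j,h_j}$ and
\begin{gather*}
W_{j+1}=W_j+t_jp_j,\qquad \ell_{j+1}=\ell_j+t_j\nm{p_j},\\
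r_{j+1}=r_j-t_jh_j,\qquad p_{j+1}=r_{j+1}+\frac{\nm{r_{j+1}}^2}{\nm{r_j}^2}p_j.
\end{gather*}
\item Return $\cS(b):=\tN(W_j)$, where $j$ minimizes $\nm{r_j}+\delta\ell_j$ among the indices reached.
\end{enumerate}
\end{algo}

If $r_j=0$, then $p_j=0$ and the loop ends, so no division by zero occurs. As in the analyses \cite{Co,RB2}, we compare the recurrence with an exact conjugate gradient run.

\begin{lemma}\label{lem:cg}
Let $\cM:\R^n\to\R^{m\times n}$ be linear, $R=\cM^+\cM$ and $K\ge1$. There are $C,\delta_0>0$, depending only on $\cM$ and $K$, with the following property. Suppose that $0<\delta\le\delta_0$ and
\[
\nm{\tM(u)-\cM u}\le K\delta\nm u,\qquad \nm{\tN(W)-\cM^TW}\le K\delta\nm W
\]
for all $u$ and $W$. If $\nm{\bar u}\le K$ and $\nm{b-\cM\bar u}\le K\delta$, then $\nm{\cS(b)-R\bar u}\le C\delta$.
\end{lemma}
\begin{proof}
Put $T=\cM\cM^T$, so that $h_j=Tp_j+O(\delta\nm{p_j})$. We claim that
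\begin{equation}\label{cert}
\min_j\{\nm{r_j}+\delta\ell_j\}=O(\delta).
\end{equation}
If not, there is a sequence of instances along which $\delta\to0$ and the left side of \eqref{cert}, divided by $\delta$, tends to infinity. We argue along this sequence.

Let $\bar r_j,\bar p_j,\bar t_j$ be generated by exact conjugate gradients for $T$ from $\bar r_0=\cM\bar u\in\range T$, and put $\rho_j=\nm{\bar r_j}$. Since $\operatorname{rank}T\le n$, some $\bar r_j$ with $j\le n$ vanishes. Before that index, the standard relations
\[
\bar p_j\in\range T,\qquad\dual{\bar p_j,\bar r_j}=\rho_j^2,\qquad
\dual{\bar p_j,T\bar p_j}\le\dual{\bar r_j,T\bar r_j}
\]
hold. As $T$ is positive definite on its range, the quantities $\nm{\bar p_j}/\rho_j$, $\dual{\bar p_j,T\bar p_j}/\rho_j^2$ and $\bar t_j$ lie between positive constants. Hence $\rho_{j+1}=O(\rho_j)$ and $\rho_j=O(1)$.

We show by induction on $j\le n$ that index $j$ is reached and
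\begin{equation}\label{ind}
r_j=\bar r_j+O(\delta),\qquad p_j=\bar p_j+O(\delta),\qquad\ell_j=O(1).
\end{equation}
This is clear for $j=0$. If \eqref{ind} holds for $j$, then the choice of the sequence forces $\rho_j/\delta\to\infty$. For $j<n$ it follows that
\[
h_j=T\bar p_j+O(\delta),\quad
\nm{r_j}^2=\rho_j^2+O(\delta\rho_j),\quad
\dual{p_j,h_j}=\dual{\bar p_j,T\bar p_j}+O(\delta\rho_j)>0.
\]
So index $j+1$ is reached and $t_j=\bar t_j+O(\delta/\rho_j)$. This gives $r_{j+1}=\bar r_{j+1}+O(\delta)$ and $\ell_{j+1}=O(1)$. Since $\rho_{j+1}=O(\rho_j)$, we also have $\nm{r_{j+1}}^2/\nm{r_j}^2=\rho_{j+1}^2/\rho_j^2+O(\delta/\rho_j)$, and so $p_{j+1}=\bar p_{j+1}+O(\delta)$. This completes the induction. It shows that $\rho_j>0$ for every $j\le n$, a contradiction. Thus \eqref{cert} holds.

For the selected index, \eqref{cert} gives $r_j=O(\delta)$ and $\nm{W_j}\le\ell_j=O(1)$. Summing the residual updates gives $r_j=b-TW_j+O(\delta\ell_j)$. Therefore $\cM(\cM^TW_j-\bar u)=O(\delta)$. Applying $\cM^+$ yields $\cM^TW_j=R\bar u+O(\delta)$. Finally, $\cS(b)=\cM^TW_j+O(\delta)$.
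\end{proof}

We now define
\begin{equation}\label{z}
z_0:=\e\,\cS(-\Pi JP/\e),\qquad z_i:=Pg_i-\cS(\tM(g_i))\quad(i\in[m]\setminus\cI).
\end{equation}
Let $\Omega$ be the span of these vectors and of $g_1,\dots,g_m$. Its dimension is at most $2m$. The vector $z_0$ is a Newton-like step. The vectors $z_i$ approximate directions that leave the linearized optimality conditions unchanged, and they serve to control the objectives outside $\cI$.

\subsection{Selection of approximate model}
Write $d(\xi):=z_0+\sum_{j\in[m]\setminus\cI}\xi_jz_j$. Let $\xi$ solve
\begin{equation}\label{QP1}
\min_\xi\ \sum_{i\in[m]\setminus\cI}\max\{\dual{g_i,d(\xi)},0\}^2+\delta^2\nm\xi^2,
\end{equation}
and put $y:=x+d(\xi)$. If $\cI=[m]$, this means $y=x+z_0$. Next evaluate $F(y)$, and let $w$ solve
\begin{equation}\label{QP2}
\min_w\ \nm w^2\quad\text{s.t.}\quad F_i(y)+\dual{g_i,w}\le F_i(x)-\e^2\sqrt\delta,\quad i\in[m].
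\end{equation}
If \eqref{QP2} is infeasible, the correction fails. Otherwise it returns $x^+:=y+w$. The solution $w$ lies in the span of the $g_i$. Hence $x^+-x\in\Omega$, and both problems reduce to at most $m$ variables.

The next proposition is the main estimate. It makes no assumption on the multipliers, on the rank of $JF(x^*)$, or on the eigenvalues of the Hessians.

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold at a Pareto critical point $x^*$, put $A_i=\nabla^2F_i(x^*)$, and let $K\ge1$. There are $C,\delta_0>0$ with the following property. Suppose that $\e=\e(x)>0$, that $\omega(\e)\le\delta\le\delta_0$, and that for all $i\in[m]$ and $u\in\R^n$,
\begin{equation}\label{hyp}
\nm{x-x^*}\le K\e,\qquad F_i(x)-F_i(x^*)\ge\e^2/K,\qquad\nm{B_i(u)-A_iu}\le K\delta\nm u.
\end{equation}
Then the correction returns a point $x^+$, and
\[
F(x^+)\prec F(x),\qquad\nm{x^+-x}\le C\e,\qquad\e(x^+)\le C\delta\e.
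\]
\end{proposition}
\begin{proof}
All implied constants depend only on $F$, $x^*$, $L'$ and $K$, and $\delta_0<1$ is taken as small as needed. Note that $\e\le\omega(\e)\le\delta$. Write $J_*=JF(x^*)$, $g_i^*=\nabla F_i(x^*)$ and $d_*=x^*-x$. Let $\cA(u)$ be the matrix with rows $(A_iu)^T$. For $u=O(\e)$, Assumption \ref{ass} gives
\begin{align}
JF(x^*+u)&=J_*+\cA(u)+O(\e\delta),\label{T1}\\
F(x^*+u)&=F(x^*)+J_*u+\tfrac12\cA(u)u+O(\e^2\delta).\label{T2}
\end{align}
In particular, $J=J_*+O(\e)$.

\emph{Step 1: the index set.} Let $\cI_*$ be the union of the supports of the multipliers at $x^*$. By averaging, there is a multiplier $\lambda^*$ with support $\cI_*$. For $i\notin\cI_*$, the vector $-g_i^*$ is not in the convex cone generated by $g_1^*,\dots,g_m^*$. Farkas' lemma gives $w_i$ with $J_*w_i\preceq0$ and $\dual{g_i^*,w_i}=-1$. Let $w^\circ$ be the sum of these vectors. Since $\dual{\lambda^*,J_*w^\circ}=0$, we have
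\begin{equation}\label{farkas}
\dual{g_i^*,w^\circ}=0\quad(i\in\cI_*),\qquad\dual{g_i^*,w^\circ}\le-1\quad(i\notin\cI_*).
\end{equation}
For $i\in\cI_*$, the choice $\lambda=\lambda^*/\lambda_i^*$ in \eqref{index} gives $\pi_i=O(\e^2)$. For $i\notin\cI_*$, every feasible $\lambda$ satisfies
\[
1\le-\dual{J_*^T\lambda,w^\circ}\le\nm{w^\circ}\big(\nm{J^T\lambda}+O(\e)\nm\lambda\big),
\]
so $\pi_i$ is bounded away from zero. Hence $\cI=\cI_*$.

\emph{Step 2: the projectors.} Let $G_*=EJ_*$, and define $P_*$ and $\Pi_*$ by \eqref{proj} with $G_*$ in place of $G$. The singular values of $EJ$ and $G_*$ differ by $O(\e)$. So $G$ has the same rank as $G_*$, and $G=G_*+O(\e)$. For matrices of equal rank, $\nm{GG^+-G_*G_*^+}\le\nm{G_*^+}\nm{G-G_*}$ in the spectral norm, and likewise for the transposes \cite{St}. Thus $P=P_*+O(\e)$ and $\Pi=\Pi_*+O(\e)$. The definitions give
\[
\Pi E=\Pi,\qquad\Pi_*J_*=\Pi_*G_*=0,\qquad G_*P_*=0,\qquad\Pi_*\lambda^*=\lambda^*.
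\]
Consequently,
\begin{equation}\label{small}
\Pi J_*P=(\Pi-\Pi_*)G_*(P-P_*)=O(\e^2).
\end{equation}

Since $F(x)\succeq F(x^*)$, \eqref{T2} gives $\dual{g_i^*,d_*}\le O(\e^2)$ for all $i$. Also $\sum_{i\in\cI}\lambda_i^*\dual{g_i^*,d_*}=0$, with positive weights. Hence $G_*d_*=O(\e^2)$, and we obtain
\begin{equation}\label{dstar}
d_*=P_*d_*+O(\e^2),\qquad\dual{g_i^*,P_*d_*}\le O(\e^2)\quad(i\in[m]).
\end{equation}

\emph{Step 3: the subspace.} Define $\cM u:=\Pi_*\cA(P_*u)P_*$. Its adjoint is
\[
\cM^TW=P_*\sum_{i\in[m]}A_iP_*W^T\Pi_*e_i.
\]
By \eqref{hyp} and Step 2, the maps $\tM$ and $\tN$ satisfy the hypotheses of Lemma \ref{lem:cg}, with a larger constant. Let $R=\cM^+\cM$. Since $\range R=\range\cM^T\subset\range P_*$, the matrix $Q:=P_*-R$ is the orthogonal projector onto $Z:=\ker G_*\cap\ker\cM$.

By \eqref{T1} and \eqref{small},
\[
-\Pi JP=-\Pi J_*P+\Pi\cA(d_*)P+O(\e\delta)=\cM d_*+O(\e\delta),
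\]
where the last equality also uses \eqref{dstar}. Apply Lemma \ref{lem:cg} with $\bar u=d_*/\e$ and with $\bar u=g_i$. This gives
\begin{equation}\label{zz}
z_0=Rd_*+O(\e\delta),\qquad z_i=Qg_i^*+O(\delta)\quad(i\notin\cI).
\end{equation}

\emph{Step 4: the point $y$.} Write the orthogonal projection of $d_*$ onto the span of $\{Qg_j^*:j\notin\cI\}$ as $\sum_{j\notin\cI}\xi_j^\circ Qg_j^*$. These spanning vectors are fixed, so we can take $\xi^\circ=O(\e)$. For $i\notin\cI$,
\[
\Big\langle g_i^*,\sum_{j\notin\cI}\xi_j^\circ Qg_j^*\Big\rangle
=\Big\langle Qg_i^*,\sum_{j\notin\cI}\xi_j^\circ Qg_j^*\Big\rangle
=\dual{Qg_i^*,d_*}=\dual{g_i^*,Qd_*}.
\]
By \eqref{zz} and \eqref{dstar}, $\dual{g_i,d(\xi^\circ)}=\dual{g_i^*,P_*d_*}+O(\e\delta)\le O(\e\delta)$. So the optimal value of \eqref{QP1} is $O(\e^2\delta^2)$. Its solution therefore satisfies $\xi=O(\e)$ and $\dual{g_i,d(\xi)}\le O(\e\delta)$ for $i\notin\cI$. As $d(\xi)=O(\e)$, it follows that
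\begin{equation}\label{out}
F_i(y)\le F_i(x)+O(\e\delta)\qquad(i\notin\cI).
\end{equation}
Put $\zeta=-Qd_*+\sum_{j\notin\cI}\xi_jQg_j^*$. Then \eqref{dstar} and \eqref{zz} give
\begin{equation}\label{zeta}
y-x^*=\zeta+O(\e\delta),\qquad\zeta\in Z,\qquad\zeta=O(\e).
\end{equation}

\emph{Step 5: descent.} Let $\Delta=F(y)-F(x^*)$. We have $G_*\zeta=0$, $\Pi_*J_*=0$ and $\Pi_*\cA(\zeta)\zeta=(\cM\zeta)\zeta=0$. Hence \eqref{T2} and \eqref{zeta} yield
\[
E\Delta=O(\e\delta),\qquad\Pi_*\Delta=O(\e^2\delta).
\]
Consider $\bar w=-G_*^+\Delta+c\,\e\delta\,w^\circ$, with a constant $c>0$ to be fixed. Since $G_*^+=G_*^+E$, we have $G_*^+\Delta=O(\e\delta)$. By \eqref{farkas} and \eqref{out}, we can fix $c$ so that
\[
F_i(y)+\dual{g_i^*,\bar w}\le F_i(x)-\e\delta\le F_i(x)-\e^2\qquad(i\notin\cI).
\]
Moreover, $E(\Delta+J_*\bar w)=(E-G_*G_*^+)\Delta=\Pi_*\Delta$. So \eqref{hyp} gives
\[
F_i(y)+\dual{g_i^*,\bar w}=F_i(x^*)+O(\e^2\delta)\le F_i(x)-\e^2/K+O(\e^2\delta)\qquad(i\in\cI).
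\]
Since $\bar w=O(\e\delta)$, replacing $g_i^*$ by $g_i$ changes these expressions by $O(\e^2\delta)$. Thus $\bar w$ is feasible for \eqref{QP2} when $\delta$ is small, and $\nm w\le\nm{\bar w}=O(\e\delta)$. In particular, $\nm{x^+-x}=O(\e)$. On the segment from $y$ to $x^+$ we have $\nabla F_i=g_i+O(\e)$. Therefore
\[
F_i(x^+)=F_i(y)+\dual{g_i,w}+O(\e^2\delta)\le F_i(x)-\e^2\sqrt\delta+O(\e^2\delta)<F_i(x).
\]

\emph{Step 6: criticality.} By \eqref{T1}, \eqref{zeta} and the bound on $w$,
\[
JF(x^+)=J_*+\cA(\zeta)+O(\e\delta).
\]
Now $P_*\cA(\zeta)^T\lambda^*=(\cM\zeta)^T\lambda^*=0$, so $\cA(\zeta)^T\lambda^*\in\range G_*^T$. The vector $\lambda'=-(G_*^T)^+\cA(\zeta)^T\lambda^*$ is supported in $\cI$, is $O(\e)$, and satisfies $J_*^T\lambda'=-\cA(\zeta)^T\lambda^*$. Hence $\lambda^*+\lambda'\succeq0$, its entries sum to at least $1/2$, and
\[
JF(x^+)^T(\lambda^*+\lambda')=\cA(\zeta)^T\lambda'+O(\e\delta)=O(\e\delta).
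\]
Normalizing this vector gives $\e(x^+)=O(\e\delta)$.
\end{proof}

\subsection{The corrected method}
The maps $B_i$ are built at an \emph{anchor} $\bar x$, with difference step $h=\e(\bar x)$, and are used for $\tau$ corrections. If $\tau=1$, we use the matrix-free formula
\begin{equation}\label{fd1}
B_i(u):=\frac{\nm u}h\Big(\nabla F_i\big(\bar x+hu/\nm u\big)-\nabla F_i(\bar x)\Big),\qquad B_i(0):=0.
\end{equation}
If $\tau>1$, we let $B_i$ be the stored matrix whose columns are the values of \eqref{fd1} at the coordinate vectors of $\R^n$.

\begin{algo}[\texttt{CSMBBMO}]\label{alg2}
Choose $x^0\in\R^n$, integers $N,\tau\ge1$ and a modulus $\omega$. Set $\Gamma=2$. For $k=0,1,\dots$, do the following, and stop if $x^k$ or $\hat x^k$ is Pareto critical.
\begin{enumerate}
\item Set $\hat x^k=x^k$. Call $k$ a \emph{trial} if $k=0$, or if the most recent trial $l$ satisfies
\begin{equation}\label{trigger}
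k\ge l+N\quad\text{and}\quad\Gamma\e(x^k)\le\e(x^l).
\end{equation}
If $k$ is not a trial, go to step 4.
\item If the number of earlier trials is a multiple of $\tau$, set $\bar x=x^k$ and $\delta=\omega(\Gamma\e(x^k))$, and renew the maps $B_i$.
\item Compute the correction at $x^k$. If it returns a point $x^+$ with
\begin{equation}\label{accept}
F(x^+)\preceq F(x^k),\qquad\nm{x^+-x^k}\le\Gamma\e(x^k),\qquad\e(x^+)\le\Gamma\delta\,\e(x^k),
\end{equation}
set $\hat x^k=x^+$. Otherwise the trial is \emph{rejected} and $\Gamma$ is doubled.
\item Take an SMBBMO step from $\hat x^k$ to $x^{k+1}$, with $s=s_{k-1}$ if $k\ge1$. Set $s_k=x^{k+1}-\hat x^k$.
\end{enumerate}
\end{algo}

\begin{remark}
For $\tau=1$ the storage is $O(mn)$, since $P$ is applied through at most $m$ singular vectors. A trial calls Algorithm \ref{alg1} at most $m$ times. Including the test \eqref{accept}, it needs at most $2m(n+1)$ evaluations of each gradient and two evaluations of $F$. The method uses neither $\kappa$ nor any Lipschitz constant.
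\end{remark}

\section{Convergence Analysis}\label{sec4}
We assume that $u_0(x^0)<\infty$, so that Algorithm \ref{alg2} is well defined by Lemma \ref{lem:step}. This holds under \eqref{EB}. It also holds if the level set $\{x:F(x)\preceq F(x^0)\}$ is compact, as assumed in \cite{CTY}. Finite termination yields a Pareto critical point, so we consider infinite runs.

Write $\e_k=\e(x^k)$ and $\hat\e_k=\e(\hat x^k)$. Let $\Gamma_k$ be the value of $\Gamma$ at the start of iteration $k$, and let $\delta_k$ be the value of $\delta$ used at a trial $k$. For consecutive trials $l<k$, \eqref{trigger} and \eqref{accept} give $\e_k\le\e_l/2$ and $\nm{\hat x^k-x^k}\le\Gamma_k\e_k\le\e_l$. Therefore
\begin{equation}\label{sum}
\sum_{j>k}\nm{\hat x^j-x^j}\le2\e_k\qquad\text{for every trial }k.
\end{equation}
The constant in \eqref{sum} does not depend on $\Gamma$, which is essential below.

\subsection{Global convergence}
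\begin{theorem}\label{thm:global}
The iterates of Algorithm \ref{alg2} satisfy $F(x^{k+1})\prec F(x^k)$, and every accumulation point is Pareto critical. If the level set of $x^0$ is compact, an accumulation point exists.
\end{theorem}
\begin{proof}
Strict decrease follows from \eqref{P1} and \eqref{accept}, and it implies the last assertion. Let $x^k\to x^*$ along a subsequence. By monotonicity, the whole sequence $F(x^k)$ tends to $F(x^*)$, so \eqref{P1} gives $\hat\e_k\nm{s_k}\to0$. By \eqref{sum}, $\hat x^k\to x^*$ along the subsequence. If $\e(x^*)>0$, then $s_k\to0$ along it. This contradicts \eqref{P2} and the continuity of $JF$.
\end{proof}

\subsection{Linear convergence}
\begin{theorem}\label{thm:linear}
Suppose that \eqref{EB} holds and each $\nabla F_i$ is $L$-Lipschitz. Then
\[
u_0(x^{k+1})\le(1-r)u_0(x^k)\quad\text{for all }k,\qquad r:=\frac{\beta_1\beta_2}{\kappa L},
\]
and $x^k$ converges to a weakly Pareto solution.
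\end{theorem}
\begin{proof}
By \eqref{P2}, $\nm{s_k}\ge\beta_2\hat\e_k/L$. With \eqref{P1} and \eqref{EB}, this gives
\[
\kappa\hat\e_k^2\ge u_0(\hat x^k)-u_0(x^{k+1})\ge\beta_1\hat\e_k\nm{s_k}\ge\frac{\beta_1\beta_2}L\hat\e_k^2\ge r\,u_0(\hat x^k).
\]
Thus $r\le1$, and the rate follows from $u_0(\hat x^k)\le u_0(x^k)$. The same inequalities show that $\hat\e_k$ decays geometrically and that $\nm{s_k}\le\kappa\hat\e_k/\beta_1$. By \eqref{sum}, the sequence has finite length. Its limit is critical by Theorem \ref{thm:global}, and hence weakly Pareto by \eqref{EB}.
\end{proof}

The constant $r$ is that of \cite[Theorem 4.2]{CTY}, once \eqref{EB} is converted to the form $u_0\le\kappa\alpha_{\max}^2\nm v^2$ used there.

\subsection{Quadratic convergence}
\begin{theorem}\label{thm:main}
Let $x^*$ be an accumulation point of Algorithm \ref{alg2} at which \eqref{LEB} and Assumption \ref{ass} hold. Then $x^k\to x^*$, only finitely many trials are rejected, and the trials are eventually exactly $N$ iterations apart. If $\tau=1$, there is a constant $C$ such that, for all large $k$,
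\begin{equation}\label{rate}
\nm{x^{k+N}-x^*}\le C\nm{x^k-x^*}\,\omega(\nm{x^k-x^*}).
\end{equation}
In particular, suppose that the hypotheses of Theorem \ref{thm:linear} hold and the Hessians are locally Lipschitz. Take $\tau=1$ and $\omega(t)=t$. Then, from every starting point, $x^k$ converges to a weakly Pareto solution $x^*$, and for some $C$ and all large $k$,
\[
\nm{x^{k+N}-x^*}\le C\nm{x^k-x^*}^2,\qquad u_0(x^{k+N})\le C\,u_0(x^k)^2.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:global}, $x^*$ is critical and $\varphi_k:=\varphi(\hat x^k)$ decreases strictly to zero. Choose a ball of radius $\varrho$ about $x^*$ on which \eqref{LEB} and Assumption \ref{ass} hold and the gradients are $L$-Lipschitz.

\emph{Step 1: convergence.} We use the length argument of \L{}ojasiewicz, in the form given in \cite{AMA}. If $\hat x^k$ is in the ball, then \eqref{P1} and \eqref{LEB} give
\[
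\nm{s_k}\le\frac{\varphi_k-\varphi_{k+1}}{\beta_1\hat\e_k}\le\frac{2\sqrt\kappa}{\beta_1}\big(\sqrt{\varphi_k}-\sqrt{\varphi_{k+1}}\big).
\]
By \eqref{sum}, there is an index $k$ with
\[
\nm{\hat x^k-x^*}+\frac{2\sqrt\kappa}{\beta_1}\sqrt{\varphi_k}+\sum_{j>k}\nm{\hat x^j-x^j}<\varrho.
\]
By induction, all later points remain in the ball and the sequence has finite length. Hence $x^k\to x^*$. Since $\varphi_k\le\varphi(x^k)\le\kappa\e_k^2$, we obtain, for all large $k$,
\begin{equation}\label{tail}
\sum_{j\ge k}\nm{s_j}\le\frac{2\kappa}{\beta_1}\e_k.
\end{equation}
For large $k$, \eqref{P1}, \eqref{P2} and \eqref{LEB} also give
\begin{equation}\label{sand}
\frac{\beta_1\beta_2}L\hat\e_k^2\le\beta_1\hat\e_k\nm{s_k}\le\varphi_k\le\kappa\hat\e_k^2.
\end{equation}
For $j\ge k$, monotonicity of $\varphi_j$ and \eqref{sand} imply $\hat\e_j^2\le\kappa L\hat\e_k^2/(\beta_1\beta_2)$. Moreover, $\e_{j+1}\le\hat\e_j+L\nm{s_j}\le(1+\kappa L/\beta_1)\hat\e_j$. So there is $C_1\ge1$ such that, for all large $k$,
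\begin{equation}\label{mono}
\e_j\le C_1\hat\e_k\qquad\text{for all }j>k.
\end{equation}

\emph{Step 2: accuracy of the differences.} Since $\e_k\to0$ and $\Gamma$ is constant between trials, there are infinitely many trials. Along them, $\Gamma_k\e_k\to0$ by \eqref{trigger}, and so $\delta_k\to0$. Also $\delta_k\ge\omega(\e_k)$, because $\e_k$ decreases along trials. Put $C_0=2\kappa/\beta_1+2$. By \eqref{sum} and \eqref{tail},
\begin{equation}\label{key}
\nm{\hat x^k-x^*}\le C_0\e_k\qquad\text{for every large trial }k.
\end{equation}
Let $x^l$ be the anchor used at a large trial $k$. By \eqref{accept} and \eqref{key}, $\nm{x^l-x^*}\le(C_0+\Gamma_l)\e_l$. So the segments used in \eqref{fd1} lie within distance $(C_0+2)\Gamma_l\e_l$ of $x^*$. As $\delta_k=\omega(\Gamma_l\e_l)$, Assumption \ref{ass} gives, for either construction of $B_i$,
\begin{equation}\label{acc}
\nm{B_i(u)-\nabla^2F_i(x^*)u}\le\sqrt n\,L'(C_0+2)\,\delta_k\nm u.
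\end{equation}

\emph{Step 3: finitely many rejections.} Suppose that infinitely many trials are rejected, so that $\Gamma_k\to\infty$. At a rejected trial we have $\hat x^k=x^k$. Then \eqref{key}, \eqref{sand} and \eqref{acc} give the three hypotheses \eqref{hyp} at $x=x^k$, with a constant $K$ independent of $k$ and $\Gamma_k$. Let $C$ and $\delta_0$ be given by Proposition \ref{prop} for this $K$. Once $\delta_k\le\delta_0$ and $\Gamma_k\ge C$, the correction satisfies \eqref{accept}. This is a contradiction.

Thus $\Gamma$ is eventually constant. By \eqref{accept} and \eqref{mono}, every large trial $k$ satisfies
\begin{equation}\label{gain}
\e_j\le C_1\Gamma\delta_k\e_k\qquad\text{for all }j>k.
\end{equation}
Since $\delta_k\to0$, it follows that $\Gamma\e_{k+N}\le\e_k$ for all large trials $k$. So the next trial is $k+N$.

\emph{Step 4: the rate.} Let $\tau=1$ and let $k$ be any large index. Let $l$ be the trial in $\{k,\dots,k+N-1\}$. Either $l=k$ or $\hat x^k=x^k$, so $\e_l\le C_1\e_k$ by \eqref{mono}. Since $\delta_l=\omega(\Gamma\e_l)\le C_1\Gamma\omega(\e_k)$, \eqref{gain} gives
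\begin{equation}\label{erate}
\e_{k+N}\le C_1^3\Gamma^2\,\e_k\,\omega(\e_k).
\end{equation}
By the Lipschitz continuity of $\e(\cdot)$, together with \eqref{sum}, \eqref{tail} and \eqref{accept},
\[
\frac{\e_k}L\le\nm{x^k-x^*}\le\frac{2\kappa}{\beta_1}\e_k+(\Gamma+2)\e_l\le\Big(\frac{2\kappa}{\beta_1}+(\Gamma+2)C_1\Big)\e_k.
\]
Hence \eqref{erate} implies \eqref{rate}.

For the last assertion, Theorem \ref{thm:linear} provides the limit $x^*$, and \eqref{EB} implies \eqref{LEB} there. A step of length $\e(x)/L$ along the steepest descent direction decreases every objective by at least $\e(x)^2/(2L)$. Therefore $\e(x)^2/(2L)\le u_0(x)\le\kappa\e(x)^2$, and \eqref{erate} gives the estimate for $u_0$.
\end{proof}

\subsection{Oracle complexity}
An \emph{oracle call} returns $F$ and $JF$ at one point. Reusing difference matrices saves calls, an idea due to Shamanskii \cite{Sh} and Brent \cite{Br} for nonsingular equations. Proposition \ref{prop} allows such reuse in the present degenerate setting, because $\delta$ may be much larger than $\e$.

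To count all calls, we fix the usual bracketing line search. Start with $t=1$, $t_-=0$ and $t_+=\infty$. If \eqref{w1} fails, set $t_+=t$. If \eqref{w1} holds and \eqref{w2} fails, set $t_-=t$. The next stepsize is $2t$ if $t_+=\infty$, and $(t_-+t_+)/2$ otherwise.

\begin{theorem}\label{thm:upper}
Let $n\ge2$. Suppose that \eqref{EB} holds, the gradients are $L$-Lipschitz, and the Hessians are locally Lipschitz. Take $N=1$, $\tau=n$ and $\omega(t)=t$. As $\eta\to0$, Algorithm \ref{alg2} finds an iterate with $u_0(x^k)\le\eta$ within
\[
c\,\frac n{\ln(n+1)}\,\ln\ln\frac1\eta+O(1)
\]
oracle calls. The constant $c$ depends only on $\kappa$, $L$ and the parameters of the SMBBMO step. The $O(1)$ term depends on the problem and the run, but not on $\eta$.
\end{theorem}
\begin{proof}
We first bound the cost of a line search. Write $\cD=\cD_{\bar\alpha}(x,d)$. By \eqref{desc} and \eqref{EB}, condition \eqref{w1} implies $t\le\kappa/(\sigma_1\alpha_{\min}c_3)$. This bounds the number of doublings and the length of the first finite bracket.

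At $t_-$, condition \eqref{w1} holds and \eqref{w2} fails; this is also true for $t_-=0$. Put $h_0=(\sigma_2-\sigma_1)\alpha_{\min}c_1/(2L)$. For $t\in[t_-,t_-+h_0]$, \eqref{desc} gives
\[
\cD_{\bar\alpha}(x+td,d)\le\sigma_2\cD+Lh_0\nm d^2/\alpha_{\min}\le\sigma_1\cD.
\]
So \eqref{w1} holds on this interval, and $t_+-t_->h_0$. Hence a line search ends within $c'$ calls, where $c'$ depends only on the stated quantities.

By Theorem \ref{thm:main}, eventually every iteration is an accepted trial and $\Gamma$ is constant. Let $x^l$ be a late anchor, and put $\theta_l=C_1\Gamma^2\e_l$. By \eqref{gain}, $\e_{k+1}\le\theta_l\e_k$ for $l\le k<l+n$. Thus $\theta_{l+n}\le\theta_l^{\,n+1}$, and $x^{l+n}$ is the next anchor. Start from an anchor with $\theta_l\le1/2$. Since $u_0(x^k)\le\kappa\e_k^2$, accuracy $\eta$ is reached after $\ln\ln(1/\eta)/\ln(n+1)+O(1)$ blocks of $n$ iterations.

A block uses $n$ calls for the difference matrices, $2n$ for the corrections, and at most $(c'+1)n$ for the SMBBMO steps. We may therefore take $c=c'+4$.
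\end{proof}

\section{Lower bounds}\label{sec5}
We now show that Theorem \ref{thm:upper} is optimal up to a constant factor, and that some smoothness beyond that of Theorem \ref{thm:linear} is necessary. A deterministic method chooses each query point $x^k$, $k\ge0$, from the answers to its earlier queries. Its output is counted as a query.

We use the resisting oracle technique of Nemirovsky and Yudin \cite{NY}. A lower bound of order $\ln\ln(1/\eta)$ is known for second-order methods \cite{ASS}. Here we obtain the factor $n/\ln n$ by hiding a new tridiagonal quadratic at each scale.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $m\ge1$ and $q=\lfloor n/2\rfloor$. For every deterministic method there is a problem with $1$-Lipschitz Hessians, $\frac32$-Lipschitz gradients and \eqref{EB} with $\kappa=1$, such that
\[
u_0(x^k)\ge\exp\big(-C_n(q+1)^{k/q}\big)\qquad\text{for all }k,
\]
where $C_n$ depends only on $n$. Hence accuracy $\eta$ requires at least
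\[
\frac n{3\ln(n+1)}\,\ln\ln\frac1\eta-O(1)
\]
oracle calls.
\end{theorem}
\begin{proof}
We construct a function $f$ and take $F=(f,\dots,f)$. Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ for $\nm z\le\frac12$ and $0$ for $\nm z\ge1$. For orthonormal vectors $w_1,\dots,w_q$, put
\[
V=\sum_{l<q}(w_lw_{l+1}^T+w_{l+1}w_l^T),\qquad
\psi(z)=-\chi(z)\big(\dual{w_1,z}+\tfrac12\dual{z,Vz}\big).
\]
In operator norm, $\nm V\le2$. Let $K\ge1$ bound $\psi$ and its derivatives up to order three, uniformly in the choice of the $w_l$. Put $a=1/(32K)$.

\emph{Construction.} Stage $j$ answers $q$ queries. It starts with a smooth function $f_j$, coordinates $z=U_j(x-y_j)/r_j$, and the ellipsoid $\mathcal E_j=\{x:\nm z\le1\}$. We maintain two properties: $f_j=\text{const}+\frac12r_j^2\nm z^2$ on $\mathcal E_j$, and all earlier queries lie outside $\mathcal E_j$. Initially $f_0(x)=\frac12\nm x^2$, $U_0=I_n$, $y_0=0$ and $r_0=1$.

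Put $\theta=\theta_j=ar_j$. Let $z^1,\dots,z^q$ be the coordinates of the queries of this stage. When $z^l$ arrives, choose a unit vector $w_l$ orthogonal to $z^1,\dots,z^l$ and to $w_1,\dots,w_{l-1}$. This is possible because $2l-1<n$. Answer according to
\[
f_{j+1}(x)=f_j(x)+r_j^2\theta\,\psi(z).
\]
Since $\dual{w_t,z^l}=0$ for all $t\ge l$, the values $\psi(z^l)$ and $\nabla\psi(z^l)$ depend only on $w_1,\dots,w_l$. So the answer is determined when it is given.

For $\nm z\le\frac12$,
\[
f_{j+1}=\text{const}+\tfrac12r_j^2\dual{z-z_*,(I_n-\theta V)(z-z_*)},\qquad
z_*=\sum_{t\ge0}\theta^{t+1}V^tw_1.
\]
We have $\nm{z_*}\le2\theta$. The entries of $V$ in the basis $w_1,\dots,w_q$ are nonnegative, so the term $t=q-1$ gives $\dual{w_q,z_*}\ge\theta^q$. Set
\[
y_{j+1}=y_j+r_jU_j^{-1}z_*,\qquad U_{j+1}=(I_n-\theta V)^{1/2}U_j,\qquad r_{j+1}=r_j\theta^q/4.
\]
In the coordinates of stage $j$, the points of $\mathcal E_{j+1}$ satisfy $\nm{z-z_*}\le\theta^q/2$. Hence they satisfy
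\begin{equation}\label{sep}
\nm z<\tfrac12,\qquad\dual{w_q,z}\ge\theta^q/2.
\end{equation}
All queries of the stage have $\dual{w_q,z^l}=0$. So both properties hold at stage $j+1$.

\emph{The limit function.} Since $r_{j+1}\le r_j/4$, we have $\sum_j\theta_j\le2a$. It follows that $\nm{U_j}\le2$ and $\nm{U_j^{-1}}\le2$. The Hessian of $f_{j+1}-f_j$ has norm at most $4K\theta_j$, and these bounds sum to at most $\frac14$. Its third derivative has norm at most $8Ka\le1$, and vanishes outside the shell $\frac12<\nm z<1$. By \eqref{sep}, the shells of different stages are disjoint.

Thus $f_j$ converges uniformly, together with two derivatives, to a function $f$. The Hessian of $f$ is $1$-Lipschitz and has eigenvalues in $[\frac12,\frac32]$. Later stages do not change $f$ near earlier queries, so all answers are correct for $f$. Since $\nabla f_j(y_j)=0$, the minimizer of $f$ is $x^*=\lim y_j$, which lies in every $\mathcal E_j$. Strong convexity gives
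\[
\tfrac14\nm{x-x^*}^2\le u_0(x)=f(x)-f(x^*)\le\e(x)^2.
\]

\emph{The bound.} The query $x^k$ belongs to stage $j=\lfloor k/q\rfloor$. By \eqref{sep} and $\nm{U_j}\le2$, we have $\nm{x^k-x^*}\ge r_j\theta_j^q/4=r_{j+1}$. The recursion $r_{j+1}=a^qr_j^{q+1}/4$ gives $\ln(1/r_j)\le(q+1)^j\ln(4/a^q)$. This proves the first assertion. The second follows from $q/\ln(q+1)\ge n/(3\ln(n+1))$.
\end{proof}

\begin{proposition}\label{prop:lin}
There is an absolute constant $b>0$ with the following property. For all $n,m\ge1$ and every deterministic method, there is a problem with strongly convex objectives, $\frac32$-Lipschitz gradients and \eqref{EB} with $\kappa=1$, such that $u_0(x^k)\ge b^{2k+2}/4$ for all $k$.
\end{proposition}
\begin{proof}
It suffices to construct $f$ on $\R$ and take $F_i(x)=f(x_1)+\frac12\sum_{j>1}x_j^2$. Let $\psi(z)=z\chi(z)$, with $\chi$ as above in one dimension. Choose $b\in(0,\frac18]$ with $2b\sup|\psi''|\le\frac12$. Put $r_k=b^k$, $y_0=0$ and $f_0(x)=x^2/2$.

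Suppose that $f_k'(x)=x-y_k$ on $\mathcal E_k=[y_k-r_k,y_k+r_k]$, and that the earlier queries lie outside $\mathcal E_k$. Given $x^k$, let $\sigma=1$ if $x^k\ge y_k$ and $\sigma=-1$ otherwise. Set
\[
f_{k+1}(x)=f_k(x)+2b\sigma r_k^2\,\psi\big((x-y_k)/r_k\big),\qquad y_{k+1}=y_k-2b\sigma r_k,
\]
and answer according to $f_{k+1}$. Then $\mathcal E_{k+1}$ lies in the set $|x-y_k|<r_k/2$, on which $f_{k+1}'(x)=x-y_{k+1}$. Its distance from $x^k$ is at least $r_{k+1}$. So the construction continues.

The second derivatives of the increments are bounded by $\frac12$ and are nonzero on disjoint sets. Hence $f_k$ converges in $C^1$ to a $\frac12$-strongly convex function $f$ with $\frac32$-Lipschitz derivative, which is consistent with all answers. Its minimizer $x^*$ lies in every $\mathcal E_k$. Thus $|x^k-x^*|\ge b^{k+1}$, and strong convexity gives the result.
\end{proof}

\section{Conclusions}\label{sec6}
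For objectives with locally Lipschitz Hessians, the error bound that gives linear convergence of SMBBMO gives quadratic convergence once a correction in a subspace of dimension at most $2m$ is added. Descent in every objective and storage linear in $n$ are preserved. With stored difference matrices, the method has asymptotic oracle complexity of order $(n/\ln n)\ln\ln(1/\eta)$. For fixed $\kappa\ge1$ and $L\ge\frac32$, this is optimal among deterministic methods.

The fast rates concern the corrected method, not SMBBMO itself. They are asymptotic and assume exact arithmetic, and we report no numerical experiments. Three questions remain open.
\begin{itemize}
\item The start of the fast phase depends on quantities at the limit, such as the smallest nonzero singular values of $G_*$ and $\cM$. Explicit bounds for structured problems would be useful.
\item Theorem \ref{thm:upper} uses $O(mn^2)$ storage. We do not know whether its bound can be attained with $O(mn)$ storage.
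\item The correction may extend to the composite problems treated in \cite{CY}.
\end{itemize}

\end{document}
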